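# Exact uniform in bandwidth laws of the iterated logarithm for kernel distribution function estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the exact almost sure size, uniformly in the bandwidth, of the distance between the centered kernel distribution function process and the empirical process. The law holds for every distribution, kernel c.d.f. and dimension, under a bandwidth condition that cannot be relaxed in general. Under mild conditions on the one- and two-dimensional marginals we find the constant explicitly. We also solve the open problem of Mason and Swanepoel (2013) in all dimensions.

*Keywords and phrases:* Empirical processes, kernel estimation, law of the iterated logarithm, uniform in bandwidth.

## 1. Introduction and main results

Consider independent copies $X_1,X_2,\dots$ of a random vector $X$ in $\mathbb R^d$ with law $P$ and c.d.f. $F$, and write $F_n$ for the empirical c.d.f. of the first $n$ of them. Given a second c.d.f. $K$ on $\mathbb R^d$, the *kernel distribution function estimator* is

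$$\widehat F_{n,h}(x)=\frac1n\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big),\qquad x\in\mathbb R^d .$$

Inequalities between vectors are read coordinatewise. For $0<b\le1$ put

$$\varphi_{x,h}(y)=K\Big(\frac{x-y}{h}\Big)-1\{y\le x\},\qquad \mathcal K_b=\{\varphi_{x,h}:x\in\mathbb R^d,\ 0<h\le b\}.$$

Let $S_n(\varphi)=\sum_{i\le n}(\varphi(X_i)-P\varphi)$ and $\alpha_n=S_n/\sqrt n$, and let $\|\cdot\|_{\mathcal G}$ denote the supremum norm over a class $\mathcal G$. Our subject is

$$\Delta_n(b)=\|\alpha_n\|_{\mathcal K_b}=\sup_{0<h\le b}\sup_x\sqrt n\,\big|\widehat F_{n,h}(x)-\mathbb E\widehat F_{n,h}(x)-(F_n(x)-F(x))\big|. \tag{1.1}$$

Set $\sigma^2(b)=\sup_{\mathcal K_b}\operatorname{Var}\varphi(X)$ and $\mu(b)=\sup_{\mathcal K_b}|P\varphi|$. Mason and Swanepoel [16, Proposition 1.1 and Corollary 1.2] proved that for fixed $b$,

$$\Delta_n(b)=O_P(1),\qquad \limsup_{n\to\infty}\frac{\Delta_n(b)}{\sqrt{2\log\log n}}=\sigma(b)\quad\text{a.s.}, \tag{1.2}$$

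and that if $\sigma(0+)=0$ and $b_n\to0$, then

$$\Delta_n(b_n)=o_P(1),\qquad \Delta_n(b_n)=o\big(\sqrt{\log\log n}\big)\quad\text{a.s.} \tag{1.3}$$

Their uniform in bandwidth central limit theorem and laws of the iterated logarithm [LIL] follow from (1.3). For $d\ge2$ they left open the question of when $\mu(0+)=0$ and $\sigma(0+)=0$.

We replace (1.3) by an exact law. Let $W$ be the isonormal Gaussian process on $L_2(P)$, and let $G(\varphi)=W(\varphi-P\varphi)$. With $\Phi$ the standard normal c.d.f., define

$$Z(b)=\|G\|_{\mathcal K_b},\qquad m(b)=\mathbb EZ(b),\qquad q(b,t)=\min\big\{r\ge0:\mathbb P\{Z(b)\le r\}\ge\Phi(\sqrt{2t})\big\}. \tag{1.4}$$

Throughout, $\rho_n=(\log n)/\sqrt n$.

**Theorem 1.1.** *Let $F$ and $K$ be arbitrary c.d.f.'s on $\mathbb R^d$. For each $0<\varepsilon<1$ there is a constant $C=C(d,\varepsilon)$ with the following properties.*

*(i) Let $b_n\in(0,1]$ be nonincreasing and set $\lambda_n=q(b_n,\log\log n)$. Then, w.p. 1,*

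$$\Delta_n(b_n)\le(1+\varepsilon)\lambda_n+C\rho_n\quad\text{for all large }n, \tag{1.5}$$

$$\Delta_n(b_n)\ge(1-\varepsilon)\lambda_n-C\rho_n\quad\text{infinitely often}. \tag{1.6}$$

*Monotonicity of $b_n$ is not needed for (1.6). In particular, whenever $\lambda_n/\rho_n\to\infty$,*

$$\limsup_{n\to\infty}\Delta_n(b_n)/\lambda_n=1\quad\text{a.s.} \tag{1.7}$$

*(ii) W.p. 1, for all large $n$ and simultaneously for all $0<b\le1$,*

$$|\Delta_n(b)-m(b)|\le\varepsilon m(b)+C\big(\sigma(b)\sqrt{\log\log n}+\rho_n\big). \tag{1.8}$$

For constant $b_n=b$ with $\sigma(b)>0$ one has $\lambda_n\sim\sigma(b)\sqrt{2\log\log n}$, and (1.7) is the LIL in (1.2). The next two theorems compute $\lambda_n$ when $b_n\to0$.

Let $U$ have c.d.f. $K$. A superscript $(j)$ denotes a $j$th coordinate or marginal c.d.f., and $u_{-j}$ is the vector $u$ with its $j$th coordinate removed. Put

$$L_j=K^{(j)}-1_{[0,\infty)},\qquad \kappa_j^2=\int_{\mathbb R}L_j^2(u)\,du,\qquad J=\{j:L_j\not\equiv0\}.$$

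Thus $J$ is the set of coordinates in which smoothing takes place. Since $\mathbb E|1\{U^{(j)}\le u_j\}-1\{0\le u_j\}|=|L_j(u_j)|$, we have for all $u\in\mathbb R^d$

$$|K(u)-1\{u\ge0\}|\le\sum_i|L_i(u_i)|, \tag{1.9}$$

$$|K(u)-1\{u\ge0\}-L_j(u_j)1\{u_{-j}\ge0\}|\le\sum_{i\ne j}|L_i(u_i)|. \tag{1.10}$$

We introduce three conditions.

- **(F.i)** Each $X^{(j)}$ has a density $f_j\le M<\infty$.
- **(F.ii)** $\omega(\delta):=\max_{i\ne j}\sup_{s,s'}\mathbb P\{|X^{(i)}-s|\le\delta,\ |X^{(j)}-s'|\le\delta\}=o(\delta)$ as $\delta\searrow0$.
- **(K)** $0<\kappa_1+\dots+\kappa_d<\infty$.

Condition (F.ii) is void when $d=1$. By the Cauchy–Schwarz inequality it holds if every pair of coordinates has a square integrable density, for example a bounded one. No density is assumed continuous, and (K) admits the Cauchy kernel. We use the version of $\partial F/\partial x_j$ given by a regular conditional distribution,

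$$g_j(x)=g_j(x_j,x_{-j})=f_j(x_j)\,\mathbb P\{X^{(i)}\le x_i\text{ for all }i\ne j\mid X^{(j)}=x_j\}.$$

For $\ell,t\ge0$ define

$$\Gamma(\ell,t)=\operatorname*{ess\,sup}_{x\in\mathbb R^d}\ \max_{\substack{t_1,\dots,t_d\ge0\\ t_1+\dots+t_d=t}}\ \sum_{j=1}^d\kappa_j\sqrt{g_j(x)(\ell+t_j)}, \tag{1.11}$$

where the essential supremum refers to Lebesgue measure. Under (F.i) and (K), $\Gamma$ is continuous, homogeneous of degree $1/2$, and of exact order $\sqrt{\ell+t}$.

**Theorem 1.2.** *Assume (F.i), (F.ii) and (K). As $b\to0$ and $t\to\infty$, at any relative speed,*

$$q(b,t)\sim\sqrt{2b}\;\Gamma(\log(1/b),t),\qquad m(b)\sim\Gamma(1,0)\sqrt{2b\log(1/b)}. \tag{1.12}$$

**Corollary 1.3.** *Assume (F.i), (F.ii) and (K). If $b_n\searrow0$ and $nb_n/\log n\to\infty$, then*

$$\limsup_{n\to\infty}\frac{\Delta_n(b_n)}{\sqrt{2b_n}\;\Gamma(\log(1/b_n),\log\log n)}=1\quad\text{a.s.} \tag{1.13}$$

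*For any sequences $a_n\le b_n$ with $na_n/\log n\to\infty$ and $\log(1/b_n)/\log\log n\to\infty$,*

$$\sup_{a_n\le b\le b_n}\left|\frac{\Delta_n(b)}{\sqrt{2b\log(1/b)}}-\operatorname*{ess\,sup}_{x}\sum_{j=1}^d\kappa_j\sqrt{\frac{\partial F}{\partial x_j}(x)}\right|\to0\quad\text{a.s.} \tag{1.14}$$

*Proof.* If $na_n/\log n\to\infty$, then $b\log(1/b)/\rho_n^2\to\infty$ uniformly in $a_n\le b\le1/2$. To see this, treat $b\le n^{-1/2}$ and $b>n^{-1/2}$ separately. Hence (1.13) follows from (1.7) and (1.12). By (1.9), $\sigma(b)\le\sqrt{Mb}\sum_j\kappa_j$, so (1.14) follows from (1.8) and (1.12). □

For example, let $X$ be uniform on $[0,1]^d$. The limit in (1.14) is then $\kappa_1+\dots+\kappa_d$. If instead $\log(1/b_n)=o(\log\log n)$, then (1.13) gives $\limsup\Delta_n(b_n)/\sqrt{2b_n\log\log n}=(\kappa_1^2+\dots+\kappa_d^2)^{1/2}$. Formula (1.11) describes the whole transition between these two constants.

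For compactly supported kernels, singular distributions and unbounded densities can also be treated. For $j\in J$ and $k\in\mathbb Z$ let

$$v_{j,k}=\sup_{kb<z\le(k+1)b}\mathbb EL_j^2\Big(\frac{z-X^{(j)}}b\Big).$$

When $K$ has compact support, $0<\sum_kv_{j,k}<\infty$. So for $t>0$ there is a unique $r_j=r_j(b,t)>0$ with

$$\sum_{k:\,v_{j,k}>0}\exp\big(-r_j^2/(2v_{j,k})\big)=e^{-t}. \tag{1.15}$$

**Theorem 1.4.** *Suppose that $K$ has compact support, $J\ne\emptyset$, and $F^{(j)}$ is continuous for every $j\in J$. As $b\to0$ and $t\to\infty$,*

$$(1-o(1))\max_{j\in J}r_j(b,t)\le q(b,t)\le(1+o(1))\sum_{j\in J}r_j(b,t). \tag{1.16}$$

*Hence if $b_n\searrow0$ and $r_n^*=\max_{j\in J}r_j(b_n,\log\log n)$ satisfies $r_n^*/\rho_n\to\infty$, then*

$$1\le\limsup_{n\to\infty}\Delta_n(b_n)/r_n^*\le|J|\quad\text{a.s.}$$

When $d=1$ this is an explicit LIL, with exact constant, for every continuous $F$.

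**Remark 1.5.** The condition $\lambda_n/\rho_n\to\infty$ in (1.7) cannot be replaced by $\lambda_n\ge A\rho_n$, however large $A$ is. Take $d=1$, $F$ uniform on $[0,1]$, $K=1_{[1,\infty)}$ and $b_n=c\log n/n$. Then $\lambda_n\sim\sqrt{2c}\,\rho_n$, and $\Delta_n(b)$ is the oscillation modulus of the uniform empirical process. By Mason, Shorack and Wellner [14], the upper limit in (1.7) equals $\sqrt{c/2}\,(\beta-1)$, where $\beta>1$ solves $\beta\log\beta-\beta+1=1/c$. This exceeds $1$, because $\beta\log\beta-\beta+1<(\beta-1)^2/2$. We do not determine constants in the range $\lambda_n=O(\rho_n)$, where (1.5) gives $\Delta_n(b_n)=O(\rho_n)$ a.s.

### 1.1. Necessary and sufficient conditions

The following condition answers the question of [16] in every dimension.

- **(C)** $F^{(j)}$ is continuous for every $j\in J$.

**Theorem 1.6.** *Let $F$ and $K$ be arbitrary, and let $b_n\in(0,1]$ tend to $0$.*

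*(i) The following are equivalent: condition (C); $\mu(0+)=0$; and $\sup_{0<h\le b_n}\sup_x|\widehat F_{n,h}(x)-F(x)|\to0$ a.s.*

*(ii) We have $\sigma(0+)=0$ if and only if (C) holds or $X$ is a.s. constant. Each of the two assertions in (1.3) is equivalent to $\sigma(0+)=0$. In all cases,*

$$\limsup_{n\to\infty}\Delta_n(b_n)/\sqrt{2\log\log n}=\sigma(0+)\quad\text{a.s.} \tag{1.17}$$

*Proof.* By (1.9), for $h\le b$ and $R>0$,

$$P|\varphi_{x,h}|\le\sum_{j\in J}\Big(\sup_s\mathbb P\{|X^{(j)}-s|\le Rb\}+\mathbb P\{|U^{(j)}|\ge R\}\Big).$$

Under (C), let $b\to0$ and then $R\to\infty$. Since $|\varphi_{x,h}|\le1$, this gives $\mu(0+)=\sigma(0+)=0$. If $X$ is constant, then $\sigma\equiv0$.

Suppose that (C) fails. Then for some $j$, $a$ and $u$ we have $p:=\mathbb P\{X^{(j)}=a\}>0$ and $L_j(u)\ne0$. For $i\ne j$ fix a continuity point $x_i$ of $F^{(i)}$, and take $x_j=a+hu$. By (1.10), as $h\to0$,

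$$\varphi_{x,h}(X)\to L_j(u)1_E\quad\text{a.s.},\qquad E=\{X^{(j)}=a,\ X^{(i)}\le x_i\text{ for all }i\ne j\}.$$

Therefore

$$\mu(0+)\ge|L_j(u)|\,\mathbb P(E),\qquad\sigma^2(0+)\ge L_j^2(u)\,\mathbb P(E)(1-\mathbb P(E)).$$

For large $x_i$ we have $0<\mathbb P(E)\le p$. So $\mu(0+)>0$, and $\sigma(0+)>0$ if $p<1$. If $p=1$ and $X$ is not constant, then some $F^{(i)}$ with $i\ne j$ has a continuity point $x_i$ with $0<F^{(i)}(x_i)<1$. Taking the other coordinates large gives $0<\mathbb P(E)<1$, so again $\sigma(0+)>0$.

Next, $\widehat F_{n,h}-\mathbb E\widehat F_{n,h}$ is an average of translates of $F_n-F$. So the supremum in (i) differs from $\mu(b_n)$ by at most $\sup_x|F_n(x)-F(x)|$, which tends to $0$ a.s. This proves (i).

The upper bound in (1.17) follows from (1.2). The lower bound follows from (1.6), since $q(b,t)\ge\sigma(b)\sqrt{2t}$. Finally, if $\sigma(0+)>0$, choose $\varphi_n\in\mathcal K_{b_n}$ with variance tending to $\sigma^2(0+)$. By Lindeberg's theorem $\alpha_n(\varphi_n)$ has a nondegenerate normal limit, so $\Delta_n(b_n)$ is not $o_P(1)$. The converse is (1.3). □

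### 1.2. Comparison with earlier results

For $d=1$, the characterizations of $\mu(0+)=0$ and $\sigma(0+)=0$ are Lemmas 1.6 and 1.8 of [16]; see also Chacón and Rodríguez-Casal [4]. The choice $x_j=a+hu$ above is borrowed from those lemmas.

The closest earlier rate results concern $d=1$. For Lipschitz $F$ and $\mathbb E|U|<\infty$, Mason and Swanepoel [15] obtained an upper bound of order $\sqrt{h(|\log h|\vee\log\log n)}$, uniformly in $c\log n/n\le h\le h_0$, with an unspecified constant. Their hypotheses imply those of Corollary 1.3 unless $U=0$ a.s., since $\kappa_1^2\le\mathbb E|U|$. Giné and Nickl [11] proved an exponential inequality for $\sup_x|\widehat F_{n,h}(x)-F_n(x)|$ under smoothness assumptions. They allow signed kernels, which we do not treat.

For $d=1$ and regular densities and kernels, the constants in Corollary 1.3 are those of the classical laws for increments of the empirical process. See Stute [19], Mason, Shorack and Wellner [14], Deheuvels and Mason [7], and, for uniformity in the bandwidth, Varron [21]. We claim no novelty for that special case.

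The multivariate laws of Einmahl and Ruymgaart [8], Mason [13] and Varron [21] concern a single small rectangle, or a function carried by one. When $d\ge2$, the function $\varphi_{x,h}$ lives along all $d$ faces of an orthant, and these can be moved separately. That is the source of the sum and the inner maximum in (1.11). Multivariate oscillation inequalities, such as that of Einmahl and Tsukahara in [18, Proposition A.1], give upper bounds but not these constants. The compact LIL for triangular arrays of Arcones [1] assumes total boundedness of the index set in a suitable pseudometric. Here the number of nearly independent locations typically grows with $n$.

Several ideas in the proofs come from elsewhere. Combining Talagrand's inequality with a grid of bandwidths is the method of Einmahl and Mason [9]. Gaussian approximation through a smoothed maximum follows Chatterjee [5] and Chernozhukov, Chetverikov and Kato [6]. The Hessian bound in Lemma 3.1 is of the kind used by Bach [2]. The union bound over subsets of coordinates in Section 4 resembles the one for the nonhierarchical random energy model of Bolthausen and Kistler [3].

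## 2. Gaussian and empirical process inequalities

We write $\|\cdot\|_2$ for the norm of $L_2(P)$ and $\bar\Phi=1-\Phi$. Recall that $\bar\Phi(\sqrt{2t})=e^{-(1+o(1))t}$ as $t\to\infty$.

A class $\mathcal G$ is of *VC type*, with constants $(A,v)$, if it is bounded by $A$ and can be covered by $(A/\delta)^v$ balls of radius $\delta$ in $L_2(Q)$, for every probability measure $Q$ and every $0<\delta\le1$. This property passes to subclasses and to sums, differences and products of boundedly many classes. Gaussian processes on such classes are taken in their $L_2(P)$-continuous versions.

For monotone $\chi:\mathbb R\to[0,1]$, the class $\{\chi((z-\cdot)/h):z\in\mathbb R,\ h>0\}$ is of VC type with absolute constants [20, Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7]. Every c.d.f. $K$ satisfies

$$|K(u)-K(u')|\le\sum_j|K^{(j)}(u_j)-K^{(j)}(u_j')|.$$

Hence $\mathcal K_b$ is of VC type with constants depending only on $d$. The same is true of every class to which the two facts below are applied.

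The class $\mathcal K_b$ is also pointwise measurable. Indeed, choose rational $x^k\in x+[1/k,2/k]^d$ and rational $h_k\in(0,b]$ with $|h_k-h|\le k^{-2}$. For each $y$, the vector $(x^k-y)/h_k$ tends to $(x-y)/h$, eventually from above. So $\varphi_{x^k,h_k}\to\varphi_{x,h}$ pointwise.

**Fact 2.1** (Dudley's bound and Gaussian isoperimetry; [12, Chapters 1, 3 and 11]). Let $\mathcal G$ be of VC type. Let $Y$ be $\|W\|_{\mathcal G}$ or $\|G\|_{\mathcal G}$, and let $s^2\le1$ bound the variances of the process. Then

$$\mathbb EY\le C(A,v)\,s\sqrt{\log(e/s)},\qquad \mathbb P\{\pm(Y-\mathbb EY)>r\}\le e^{-r^2/(2s^2)}\quad(r>0).$$

If $\mathbb P\{Y\le r\}\ge\Phi(z)$, then $\mathbb P\{Y\le r+su\}\ge\Phi(z+u)$ for all $u\ge0$. If all members of $\mathcal G$ vanish off a set $E$, then $\mathbb EY\le C(A,v)\sqrt{P(E)}$. The last bound is Dudley's bound with the covering numbers computed under $P(\cdot\mid E)$.

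**Fact 2.2** ([10, Proposition 2.1], and Talagrand's inequality in the form of [17, Theorem 4]). Let $\mathcal G$ be pointwise measurable and of VC type, with variances at most $s^2\le1$, and let $Y=\|\alpha_n\|_{\mathcal G}$. Then

$$\mathbb EY\le C(A,v)\big(s\sqrt{\log(e/s)}+\log(e/s)/\sqrt n\big),$$

and for $\varepsilon,t>0$,

$$\mathbb P\big\{|Y-\mathbb EY|>\varepsilon\mathbb EY+C(A,\varepsilon)(s\sqrt t+t/\sqrt n)\big\}\le2e^{-t}.$$

We record some properties of $q=q(b,t)$ for $t\ge1$. It is nondecreasing in both arguments, and

$$\mathbb P\{Z(b)>q\}\le\bar\Phi(\sqrt{2t})\le\mathbb P\{Z(b)\ge q\},\qquad q\ge\sigma(b)\sqrt{2t}, \tag{2.1}$$

$$|q-m(b)|\le4\sigma(b)\sqrt t, \tag{2.2}$$

$$q(b,at)\le\sqrt a\,q(b,t)\quad(a\ge1),\qquad \mathbb E(Z(b)-q)_+\le qe^{-t}. \tag{2.3}$$

Here (2.1) follows from the definition and from $Z(b)\ge G(\varphi)$. Gaussian concentration gives (2.2), since $2e^{-8t}<\bar\Phi(\sqrt{2t})$. For (2.3), isoperimetry gives

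$$\mathbb P\{Z(b)>q+\sigma(b)u\}\le\bar\Phi(\sqrt{2t}+u)\le\tfrac12e^{-t-u^2/2}.$$

Take $u=(\sqrt a-1)\sqrt{2t}$ for the first inequality, and integrate over $u$ for the second. In both cases use $\sigma(b)\sqrt{2t}\le q$.

## 3. Proof of Theorem 1.1

In this section $C$ denotes constants that depend only on $d$ and $\varepsilon$.

### 3.1. Tail estimates

For $w\in\mathbb R^N$ write $|w|=\max_i|w_i|$.

**Lemma 3.1.** *Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d. centered vectors in $\mathbb R^N$ with $|\xi|\le2$. Let $\zeta$ be centered Gaussian with the same covariance, and suppose $\mathbb Ee^{|\zeta|}\le D$. For $0<\varepsilon<1$ there is $c=c(\varepsilon,D)>0$ such that, for $\beta=c\sqrt n$ and every real $r$, the function*

$$\Psi(w)=\beta^{-1}\log\Big(1+\sum_{i=1}^Ne^{\beta(w_i-r)}\Big)$$

*satisfies*

$$\mathbb E\Psi((1-\varepsilon)\zeta)\le\mathbb E\Psi\Big(n^{-1/2}\sum_{i=1}^n\xi_i\Big)\le\mathbb E\Psi((1+\varepsilon)\zeta).$$

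*Proof.* Let $\pi_w$ be the probability on $\{0,\dots,N\}$ with weights proportional to $1,e^{\beta(w_1-r)},\dots,e^{\beta(w_N-r)}$. Regard $v\in\mathbb R^N$ as a function on this set with $v_0=0$. Then

$$\frac{d^2}{ds^2}\Psi(w+sv)=\beta\operatorname{Var}_{\pi_{w+sv}}(v)=\beta\min_a\sum_i\pi_{w+sv}(i)(v_i-a)^2 .$$

For $0\le s\le1$ the ratios $\pi_{w+sv}(i)/\pi_w(i)$ lie between $e^{-2\beta|v|}$ and $e^{2\beta|v|}$. Fix $w$ and put $Q(v)=\frac\beta2\operatorname{Var}_{\pi_w}(v)$. Taylor's formula gives

$$e^{-2\beta|v|}Q(v)\le\Psi(w+v)-\Psi(w)-\nabla\Psi(w)\cdot v\le e^{2\beta|v|}Q(v). \tag{3.1}$$

Since $Q$ is a nonnegative quadratic form, $\bar Q:=\mathbb EQ(\xi)=\mathbb EQ(\zeta)$ and $\mathbb EQ^2(\zeta)\le3\bar Q^2$. By (3.1),

$$e^{-4c}\bar Q\le n\big(\mathbb E\Psi(w+\xi/\sqrt n)-\Psi(w)\big)\le e^{4c}\bar Q.$$

For $c\le1/8$, convexity gives $e^{4c|\zeta|}-1\le8ce^{|\zeta|/2}$. So for $0<a\le2$, (3.1) and the Cauchy–Schwarz inequality yield

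$$\big|n\big(\mathbb E\Psi(w+a\zeta/\sqrt n)-\Psi(w)\big)-a^2\bar Q\big|\le a^2\,\mathbb E\big[Q(\zeta)(e^{4c|\zeta|}-1)\big]\le14c\sqrt D\,a^2\bar Q .$$

Choose $c$ so small that

$$(1-\varepsilon)^2(1+14c\sqrt D)\le e^{-4c},\qquad e^{4c}\le(1+\varepsilon)^2(1-14c\sqrt D).$$

Then for every $w$,

$$\mathbb E\Psi\big(w+(1-\varepsilon)\zeta/\sqrt n\big)\le\mathbb E\Psi\big(w+\xi/\sqrt n\big)\le\mathbb E\Psi\big(w+(1+\varepsilon)\zeta/\sqrt n\big).$$

Replace the $n$ summands one at a time by independent Gaussian vectors, conditioning on the others. □

Put $\Delta_n^*(b)=n^{-1/2}\max_{k\le n}\|S_k\|_{\mathcal K_b}$.

**Lemma 3.2.** *For $0<\varepsilon<1$ there is $C$ such that, for all $0<b\le1$ and $C\le t\le\log n$,*

$$\mathbb P\{\Delta_n^*(b)>(1+\varepsilon)q(b,t)+C\rho_n\}\le Ce^{-t}, \tag{3.2}$$

$$\mathbb P\{\Delta_n(b)\ge(1-\varepsilon)q(b,t)-C\rho_n\}\ge e^{-(1+\varepsilon)t}, \tag{3.3}$$

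$$\mathbb P\{|\Delta_n(b)-m(b)|>\varepsilon m(b)+C(\sigma(b)\sqrt t+\rho_n)\}\le2e^{-t}. \tag{3.4}$$

*Proof.* It suffices to prove these with fixed multiples of $\varepsilon$ in place of $\varepsilon$. Write $\Delta$, $Z$, $q$ for $\Delta_n(b)$, $Z(b)$, $q(b,t)$.

Take a $(1/n)$-net $T\subset\mathcal K_b$ in $L_2(P)$ with $|T|\le n^C$. The differences $\varphi-\varphi'$ of members of $\mathcal K_b$ with $\|\varphi-\varphi'\|_2<2/n$ form a pointwise measurable class of VC type. By Facts 2.1 and 2.2, each of the nonnegative variables $\Delta-\|\alpha_n\|_T$ and $Z-\|G\|_T$ exceeds $C(\log n+u)/\sqrt n$ with probability at most $2e^{-u}$, for all $u>0$. If $V$ is either of them, integration gives $\mathbb E(V-C\rho_n)_+\le C\rho_nn^{-3}$ for a larger $C$.

Apply Lemma 3.1 to $\xi=(\pm(\varphi(X)-P\varphi))_{\varphi\in T}$, so that $N=2|T|$. By Fact 2.1, $D$ may be chosen to depend only on $d$. Also

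$$(\max_iw_i-r)_+\le\Psi(w)\le\big(\max_iw_i-r+\beta^{-1}\log(Nn^3)\big)_++\beta^{-1}n^{-3}.$$

Combining these bounds, we obtain for some $\tau=C\rho_n$ and all real $r$

$$\mathbb E(\Delta-r-\tau)_+\le\mathbb E((1+\varepsilon)Z-r)_++\tau n^{-3}, \tag{3.5}$$

$$\mathbb E((1-\varepsilon)Z-r-\tau)_+\le\mathbb E(\Delta-r)_++\tau n^{-3}. \tag{3.6}$$

The case $r=0$, together with Fact 2.2, gives (3.4).

By (3.5) and (2.3), for $1\le t'\le3\log n$,

$$\mathbb E\big(\Delta-(1+\varepsilon)q(b,t')-\tau\big)_+\le(2q(b,t')+\tau)e^{-t'}. \tag{3.7}$$

For each $r$, the sequence $(n^{-1/2}\|S_k\|_{\mathcal K_b}-r)_+$, $k\le n$, is a submartingale. Doob's inequality and (3.7) give

$$\mathbb P\{\Delta_n^*(b)>(1+\varepsilon)q+\tau+\varepsilon(2q+\tau)\}\le e^{-t}/\varepsilon,$$

which proves (3.2).

For (3.3) let $r=(1-2\varepsilon)q-\tau$. We may assume $r>0$, so that $\tau<q$. By (3.6) and (2.1),

$$\varepsilon q\,\bar\Phi(\sqrt{2t})\le\mathbb E(\Delta-r)_++qe^{-3t}\le5q\,\mathbb P\{\Delta>r\}+\mathbb E(\Delta-5q)_++qe^{-3t}.$$

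By (2.3), $2q(b,3t)+\tau\le5q$. So (3.7) with $t'=3t$ gives $\mathbb E(\Delta-5q)_+\le5qe^{-3t}$. Hence

$$5\,\mathbb P\{\Delta>r\}\ge\varepsilon\bar\Phi(\sqrt{2t})-6e^{-3t},$$

and the right side is at least $5e^{-(1+\varepsilon)t}$ for $t\ge C$. □

### 3.2. Blocking

**Proof of (1.5).** Let $\gamma=1+\varepsilon$ and $n_k=\lfloor\gamma^k\rfloor$. No continuity of $q$ in $b$ is available, so we block according to the values of $q$. For large $i$ put

$$t_i=\gamma i\log2,\qquad q_i(b)=q(b,t_i)\vee\gamma^{-2^{i+1}}.$$

The function $q_i$ is nondecreasing, and it is at most $C\sqrt i$ by (2.2). Thus $(0,1]$ splits into $O(2^i)$ intervals $I$, on each of which $q_i$ varies by a factor of at most $\gamma$.

Consider all $n$ with $n_{k-1}<n\le n_k$ for some $2^i<k\le2^{i+1}$. Attach to $n$ the pair $(k,I)$ for which $b_n\in I$. Both entries move monotonically with $n$, so only $O(2^i)$ pairs occur. For each of them, (3.2) and the monotonicity of $\Delta^*_{n_k}(b)$ in $b$ give

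$$\mathbb P\Big\{\sup_{b\in I}\Delta_{n_k}^*(b)>\gamma\sup_{b\in I}q_i(b)+C\rho_{n_k}\Big\}\le C2^{-\gamma i}.$$

Since $\sum_i2^i2^{-\gamma i}<\infty$, the Borel–Cantelli lemma shows that, w.p. 1, for all large $n$,

$$\Delta_n(b_n)\le\sqrt{n_k/n}\,\big(\gamma^2q_i(b_n)+C\rho_{n_k}\big).$$

Here $n_k/n\le\gamma$, and $t_i\le\gamma^2\log\log n$ for large $n$. So $q_i(b_n)\le\gamma\lambda_n+1/n$ by (2.3). We conclude that $\Delta_n(b_n)\le\gamma^4\lambda_n+C\rho_n$, which is (1.5) after renaming $\varepsilon$.

**Proof of (1.6).** Now take $n_k=k^k$ and $b=b_{n_k}$. Apply (3.3) with $t=(1-\varepsilon)\log\log n_k$ to the observations with indices in $(n_{k-1},n_k]$. By (2.3), $q(b,t)\ge(1-\varepsilon)\lambda_{n_k}$. Hence, for large $k$, the event

$$\|S_{n_k}-S_{n_{k-1}}\|_{\mathcal K_b}\ge(1-\varepsilon)^2\sqrt{n_k-n_{k-1}}\,\lambda_{n_k}-C\log n_k$$

has probability at least $1/k$. These events are independent, so w.p. 1 infinitely many occur.

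On the other hand, (3.2) with $t=4\log\log n_k$, (2.3) and the Borel–Cantelli lemma give, w.p. 1, for all large $k$,

$$\|S_{n_{k-1}}\|_{\mathcal K_b}\le4\sqrt{n_{k-1}}\,\lambda_{n_k}+C\log n_k .$$

Since $n_{k-1}/n_k\to0$, (1.6) follows after renaming $\varepsilon$.

**Proof of (1.8).** Return to $n_k=\lfloor\gamma^k\rfloor$, so that $n_k-n_{k-1}\le\varepsilon n_k$ for large $k$. Put $t=3\log k$ and $e_k(b)=\sigma(b)\sqrt{\log k}+\rho_{n_k}$. For fixed $b$, outside an event of probability $Ck^{-3}$,

$$|\Delta_{n_k}(b)-m(b)|\le\varepsilon m(b)+Ce_k(b),$$

$$n_k^{-1/2}\max_{n_{k-1}<n\le n_k}\|S_{n_k}-S_n\|_{\mathcal K_b}\le2\sqrt\varepsilon\,m(b)+Ce_k(b).$$

The first bound is (3.4). The second follows from (2.2) and from (3.2) applied to the last $n_k-n_{k-1}$ observations in reverse order.

Split $(0,1]$ into $O(k)$ intervals on which $m\vee n_k^{-1}$ and $\sigma\vee n_k^{-1}$ both vary by a factor of at most $\gamma$. The variable $\Delta_{n_k}(b)$ and the maximum above are nondecreasing in $b$. So each of the three one-sided bounds holds throughout an interval, with the same exceptional probability, once its threshold is replaced by the least favorable value on that interval.

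Since $\sum_kk\cdot k^{-3}<\infty$, and $n_k/n\le\gamma$ within a block, we obtain (1.8) with an absolute multiple of $\sqrt\varepsilon$ in place of $\varepsilon$. This suffices. □

## 4. Evaluation of the norming constants

In both proofs $0<\eta<1$ is fixed, and assertions are made for $b$ small and $t$ large, depending on $\eta$. Constants $C$ may depend on $F$, $K$ and $d$, but not on $\eta$. Constants $C_\eta$ may depend on $\eta$ as well. We shall use the fact that independent events whose probabilities sum to $\Sigma$ have a union of probability at least $\frac12\min(1,\Sigma)$.

### 4.1. Proof of Theorem 1.2

Write $\ell=\log(1/b)$ and $H=\ell+t$. Suppose $\mathcal G$ is of VC type, with constants depending only on $d$, and its members have norm at most $C\eta\sqrt b$. Then Fact 2.1 gives, with a larger $C$,

$$\mathbb P\{\|W\|_{\mathcal G}>C\eta\sqrt{bH}\}\le e^{-2H}. \tag{4.1}$$

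**Step 1: reduction to the faces.** Choose $R\ge1$ with $\int_{|u|>R}L_j^2\le\eta^2$ for all $j$. Put $L_j^R=L_j1_{[-R,R]}$ and

$$\psi_{j,x,h}(y)=L_j^R\Big(\frac{x_j-y_j}h\Big)1\{y_{-j}\le x_{-j}\}.$$

Let $u=(x-y)/h$ with $h\le b$. If at most one coordinate of $u$ lies in $[-R,R]$, then (1.9) and (1.10) give

$$\Big|\varphi_{x,h}(y)-\sum_j\psi_{j,x,h}(y)\Big|\le\sum_i|L_i(u_i)|1\{|u_i|>R\}.$$

The right side has $L_2(P)$-norm at most $d\eta\sqrt{Mb}$. The remaining $y$ have probability at most $d^2\omega(Rb)=o(b)$, and for them the left side is at most $d+1$. Also $|P\varphi_{x,h}|\le d(2MRb+\eta\sqrt{Mb})$ by (1.9). Hence, uniformly in $x$ and $h\le b$,

$$\Big\|\varphi_{x,h}-P\varphi_{x,h}-\sum_j\psi_{j,x,h}\Big\|_2\le C\eta\sqrt b .$$

By (4.1), outside an event of probability $e^{-2H}$,

$$\sup_{x,\,h\le b}\Big|G(\varphi_{x,h})-\sum_jW(\psi_{j,x,h})\Big|\le C\eta\sqrt{bH}. \tag{4.2}$$

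**Step 2: the upper bound.** Let $T_j$ be a maximal subset of $\{\psi_{j,x,h}:x\in\mathbb R^d,\ h\le b\}$ whose members have norms and mutual distances greater than $\eta\sqrt b$. Then $T_j\cup\{0\}$ is an $\eta\sqrt b$-net for this class.

We claim that $|T_j|\le C_\eta/b$. A function with $kb<x_j\le(k+1)b$ vanishes off the slab $\{|y_j-kb|\le(R+1)b\}$. It can belong to $T_j$ only if this slab has probability above $\eta^2b$, which happens for at most $(2R+3)/(\eta^2b)$ values of $k$. Each slab has probability at most $2M(R+1)b$. The VC type property, under $P$ conditioned on the slab, therefore allows at most $C_\eta$ members of $T_j$ for each $k$. This proves the claim.

Set

$$Y_j=\max_{\psi\in T_j}\frac{W(\psi)^2}{2\|\psi\|_2^2},$$

with $Y_j=0$ if $T_j$ is empty. For $\psi\in T_i$ and $\psi'\in T_j$ with $i\ne j$, the correlation of $W(\psi)$ and $W(\psi')$ is at most $\omega(Rb)/(\eta^2b)=o(1)$ in absolute value. Let $\Lambda\subset\{1,\dots,d\}$ be nonempty, and select $\psi_j\in T_j$ for $j\in\Lambda$. The vector $(W(\psi_j)/\|\psi_j\|_2)_{j\in\Lambda}$ has a covariance matrix of norm $1+o(1)$, uniformly in the selection. With $\theta=\eta^2/(2d+2)$, half its squared Euclidean length thus exceeds $r$ with probability at most $C_\eta e^{-(1-\theta)r}$.

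Take $r=|\Lambda|\ell+t+\eta^2H\le(d+1)H$. There are at most $C_\eta e^{|\Lambda|\ell}$ selections, so

$$\mathbb P\Big\{\sum_{j\in\Lambda}Y_j>|\Lambda|\ell+t+\eta^2H\Big\}\le C_\eta e^{-t-\eta^2H/2}. \tag{4.3}$$

Suppose that none of the events in (4.3) occurs. The choice $\Lambda=\{j:Y_j>\ell\}$ shows that $\sum_j(Y_j-\ell)_+\le t+\eta^2H$. So there are random $t_j\ge0$ with $\sum_jt_j=t$ and $Y_j\le\ell+t_j+\eta^2H$ for all $j$.

Now use (4.2), and apply (4.1) to the differences between the $\psi_{j,x,h}$ and their nearest net points. Since $\|\psi_{j,x,h}\|_2\le\kappa_j\sqrt{Mb}$, we find that outside an event of probability $C_\eta e^{-t-\eta^2H/2}<\bar\Phi(\sqrt{2t})$,

$$Z(b)\le\sup_{x,\,h\le b}\sum_j\|\psi_{j,x,h}\|_2\sqrt{2(\ell+t_j)}+C\eta\sqrt{bH}. \tag{4.4}$$

Fix $x$ and $h\le b$. Let $x^-=x-(Rh,\dots,Rh)$ and

$$e_j=\operatorname*{ess\,sup}_{|s-x_j|\le Rh}g_j(s,x^-_{-j}).$$

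Replacing $x_{-j}$ by $x^-_{-j}$ changes $\psi_{j,x,h}$ on a set of probability at most $d\,\omega(Rb)$. Hence

$$\|\psi_{j,x,h}\|_2^2\le b\kappa_j^2e_j+d\,\omega(Rb).$$

On the cube $|y-x|\le Rh$ we have $g_j(y)\ge g_j(y_j,x^-_{-j})$, and this minorant depends on $y_j$ alone. The essential supremum of a sum of functions of separate variables is the sum of their essential suprema. Therefore

$$\sum_j\kappa_j\sqrt{e_j(\ell+t_j)}\le\operatorname*{ess\,sup}_{y}\sum_j\kappa_j\sqrt{g_j(y)(\ell+t_j)}\le\Gamma(\ell,t).$$

With (4.4) this proves

$$q(b,t)\le\sqrt{2b}\,\Gamma(\ell,t)+C\eta\sqrt{bH}. \tag{4.5}$$

**Step 3: the lower bound.** Call $a\in\mathbb R^d$ *regular* if, for every $j$, the function $g_j(a_j,\cdot)$ is continuous at $a_{-j}$ and $a_j$ is a Lebesgue point of $g_j(\cdot,z)$ for all $z\in\mathbb Q^{d-1}$. A c.d.f. is continuous off countably many hyperplanes. So by the theorems of Fubini and Lebesgue, almost every point is regular.

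Fix a regular point $a$. Choose rational vectors $c,c'$ with $c_j<a_j<c_j'$ and $g_j(a_j,c'_{-j})-g_j(a_j,c_{-j})<\eta^2$ for all $j$. The set

$$E_j=\big\{s\in(c_j,c_j'):\ g_j(a)-\eta^2<g_j(s,c_{-j})\le g_j(s,c'_{-j})<g_j(a)+\eta^2\big\}$$

has density one at $a_j$, so it has positive Lebesgue measure. By Lebesgue's density theorem, for small $b$ at least half of $E_j$, in measure, consists of points $s$ for which $[s-Rb,s+Rb]\setminus E_j$ has measure at most $\eta^2b$. Among these points choose a set $B_j$ with mutual distances greater than $2Rb$ and $|B_j|\ge c_0/b$, where $c_0=c_0(a,\eta)>0$. For $s\in B_j$ define

$$\chi_{j,s}(y)=L_j^R\Big(\frac{s-y_j}b\Big)1\{y_j\in E_j,\ y_{-j}\le c_{-j}\}.$$

These functions are carried by pairwise disjoint sets. For equal $j$ this follows from the spacing. For $i\ne j$, the function $\chi_{j,s}$ requires $y_j>c_j$, whereas $\chi_{i,s'}$ requires $y_j\le c_j$. So all the variables $W(\chi_{j,s})$ are independent. The definitions of $E_j$ and $B_j$ give, for $x\in B_1\times\dots\times B_d$,

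$$\|\psi_{j,x,b}-\chi_{j,x_j}\|_2^2\le(M+2\kappa_j^2)\eta^2b, \tag{4.6}$$

and, for $s\in B_j$,

$$\|\chi_{j,s}\|_2^2\ge b\,(g_j(a)-\eta^2)_+(\kappa_j^2-2\eta^2)_+=:\nu_j^2 .$$

Let $\Gamma_a(\ell,t)$ be the inner maximum in (1.11) at $x=a$, attained at $(t_1,\dots,t_d)$. Put $z_j=\sqrt{2(1-\eta)(\ell+t_j)}$. For small $b$ we have $\bar\Phi(z_j)\ge e^{-(1-\eta/2)(\ell+t_j)}$, and so

$$\mathbb P\Big\{\max_{s\in B_j}W(\chi_{j,s})\ge\nu_jz_j\Big\}\ge\tfrac12\min\big(1,c_0e^{\ell}\bar\Phi(z_j)\big)\ge\tfrac12e^{-(1-\eta/2)t_j}.$$

By independence, all $d$ of these events occur with probability at least $2^{-d}e^{-(1-\eta/2)t}$. Take for $x_j$ a maximizing point of $B_j$, and apply (4.1), (4.2) and (4.6). With probability at least

$$2^{-d}e^{-(1-\eta/2)t}-(d+1)e^{-2H}>\bar\Phi(\sqrt{2t})$$

we then have $Z(b)\ge\sum_j\nu_jz_j-C\eta\sqrt{bH}$. By (2.1),

$$q(b,t)\ge\sqrt{2b}\,\Gamma_a(\ell,t)-C\eta\sqrt{bH}. \tag{4.7}$$

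The functions $u\mapsto\Gamma_a(u,1-u)$ are equicontinuous on $[0,1]$, because $g_j\le M$. By compactness and homogeneity there is a finite set of regular points over which $\max_a\Gamma_a(\ell,t)\ge\Gamma(\ell,t)-\eta\sqrt H$ for all $\ell$ and $t$. So (4.7) holds with $\Gamma$ in place of $\Gamma_a$.

Since $\Gamma(\ell,t)$ is of order $\sqrt H$ and $\eta$ is arbitrary, (4.5) and (4.7) prove the first relation in (1.12). For the second, take $t=\sqrt\ell$ and use (2.2), the bound $\sigma(b)=O(\sqrt b)$, and the continuity and homogeneity of $\Gamma$. □

### 4.2. Proof of Theorem 1.4

Suppose $U\in[-R,R]^d$ a.s. For $j\in J$ put

$$s_j^2=\max_kv_{j,k},\qquad w_{j,k}=r_j^2/(2v_{j,k}).$$

Indices with $v_{j,k}=0$ contribute only $P$-null functions below, and we omit them. By (1.15), $w_{j,k}\ge t$, so $r_j\ge s_j\sqrt{2t}$. Continuity of $F^{(j)}$ gives $s_j\to0$ as $b\to0$.

By right continuity, $|L_j|\ge c$ on some closed interval of length $c>0$. So every interval of length $cb$ has $F^{(j)}$-measure at most $s_j^2/c^2$. It follows that

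$$\mathbb P\{|X^{(j)}-kb|\le(R+1)b\}\le Cs_j^2\qquad\text{for all }k. \tag{4.8}$$

**Upper bound.** Let $K_{[j]}$ be the c.d.f. of $(U^{(1)},\dots,U^{(j)},0,\dots,0)$. Then

$$\varphi_{x,h}=\sum_{j\in J}\phi_{j,x,h},\qquad\phi_{j,x,h}(y)=(K_{[j]}-K_{[j-1]})\Big(\frac{x-y}h\Big).$$

For $h\le b$,

$$|\phi_{j,x,h}(y)|\le|L_j((x_j-y_j)/h)|\le|L_j((x_j-y_j)/b)|.$$

Let $\mathcal G_{j,k}$ consist of the $\phi_{j,x,h}$ with $h\le b$ and $kb<x_j\le(k+1)b$. This class is of VC type, has variances at most $v_{j,k}$, and vanishes off the slab in (4.8). Fact 2.1 gives

$$\mathbb P\{\|G\|_{\mathcal G_{j,k}}>Cs_j+(1+\eta)r_j\}\le e^{-(1+\eta)^2w_{j,k}}\le e^{-\eta t}e^{-w_{j,k}}.$$

The sum over $j$ and $k$ is at most $de^{-(1+\eta)t}<\bar\Phi(\sqrt{2t})$. As $s_j=o(r_j)$, the upper bound in (1.16) follows.

**Lower bound.** Fix $j\in J$. Choose $z_k\in(kb,(k+1)b]$ so that $\chi_k(y)=L_j((z_k-y_j)/b)$ satisfies $\|\chi_k\|_2^2\ge(1-\eta)v_{j,k}$. By (1.10), $\chi_k$ is the $L_2(P)$-limit of $\varphi_{x,b}$ when $x_j=z_k$ and the other coordinates of $x$ tend to $+\infty$. Hence $Z(b)\ge\sup_kG(\chi_k)$ a.s.

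Let $p=\lceil2R\rceil+2$. On some residue class modulo $p$ we have $\sum e^{-w_{j,k}}\ge e^{-t}/p$. Along this class the $\chi_k$ have disjoint supports, so the $W(\chi_k)$ are independent. Moreover,

$$\mathbb P\{W(\chi_k)>(1-\eta)r_j\}\ge\bar\Phi\Big(\sqrt{2(1-\eta)w_{j,k}}\Big)\ge e^{-(1-\eta/2)w_{j,k}}\ge e^{\eta t/2}e^{-w_{j,k}}.$$

So $\sup_kW(\chi_k)>(1-\eta)r_j$ with probability at least $e^{-(1-\eta/2)t}/(2p)$.

By (4.8), $|G(\chi_k)-W(\chi_k)|\le Cs_j^2|W(1)|$ for all $k$. Outside an event of probability $e^{-2t}$ this is at most $2Cs_j^2\sqrt t=o(r_j)$. Therefore $\mathbb P\{Z(b)\ge(1-2\eta)r_j\}>\bar\Phi(\sqrt{2t})$, and (2.1) gives the lower bound in (1.16). The last assertion of the theorem follows from (1.7). □
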